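# A Short Proof of the Oracle Inequality for Outlier-Protective Forecast Combination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng & Yang (2015) combine forecasts by exponential re-weighting under a loss that penalizes large errors. Their main theorem bounds the average excess risk over the best of $N$ candidates in $n$ periods by $\log(N)/(\lambda n)$. It assumes candidates within a fixed distance of the conditional mean, errors with uniformly bounded conditional exponential moments, an outlier penalty small enough to keep the loss strongly convex, and a small tuning constant $\lambda$. We prove the theorem under the same assumptions, using only Jensen's inequality and the exponential series, and obtain an explicit range for $\lambda$. We also show that their companion bound on density forecasts can fail with the printed weights, and prove it for exact likelihood weights under their error model and scale bounds.

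*Keywords:* AFTER, Forecast combination, Oracle inequality, Outlier protection, Strong convexity

## 1. Introduction

When several forecasts of one variable are available, the best of them is seldom known in advance. Since Bates & Granger (1969), a common response has been to combine them. Exponential re-weighting (e.g., Vovk, 1990; Yang, 2004) is attractive because the combination can be shown to do nearly as well as the best candidate. Cheng & Yang (2015) established such an oracle inequality for the AFTER scheme under their $L_{210}$-loss, which mixes absolute error, squared error and a smoothed outlier indicator.

The usual short argument for bounds of this type (e.g., Kivinen & Warmuth, 1999) needs $\exp(-\lambda L)$ to be concave over the range of the forecast errors. For the $L_{210}$-loss on the whole line, this fails for every $\lambda>0$. Following Yang (2004), Cheng & Yang instead fix the observation and bound the log-Laplace transform of the losses, under the combining weights, by a lemma of Catoni (2004). They then convert the variance of the losses into that of the forecasts, integrate using two moment bounds, and absorb the result by strong convexity. This is the only earlier proof of their theorem that we know.

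General results in learning theory take the key one-period estimate as a hypothesis. The closest is Theorem 4.2 of Juditsky, Rigollet & Tsybakov (2008), for *iid* data. It requires a concave majorant of the expected exponentiated loss difference, and their examples use twice differentiable losses. Related hypotheses are the variance inequality of Audibert (2009) and stochastic exp-concavity (see van Erven et al., 2015). Høgsgaard, Rebeschini & Wegel (2026) argue directly from strong convexity and a Lipschitz bound, but for bounded losses and *iid* data. Here the loss is unbounded and has kinks, and the data may be dependent.

In this paper, we reverse the order of averaging in the original proof. We compare a single candidate with the combined forecast and integrate over the error first. The nonlinear part of the exponential series is then at most a small multiple of the squared distance between the two forecasts. Averaging over the candidates, Jensen's inequality cancels this term. Catoni's lemma, the log-Laplace transform, the variance comparison and the second moment bound all drop out, and no concave majorant has to be built.

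The individual tools are classical. Termwise comparison of exponential series underlies Bernstein-type inequalities (e.g., Bennett, 1962). The strongly convex form of Jensen's inequality is used for aggregation by Lecué & Rigollet (2014). The sum of exponentiated regrets comes from prediction with expert advice (Vovk, 1990), and is treated as a supermartingale by Chernov et al. (2010).

The paper is arranged as follows: section 2 recalls the loss, section 3 states the main theorem and the companion bound, and section 4 concludes. Complete proofs are in the appendix.

## 2. The Outlier Protective Loss Function

Fix $m>0$, $\alpha_1>0$, $\alpha_2\ge0$, thresholds $\gamma_2<0<\gamma_1$, and $r_1,r_2\in(0,1)$. Put $w_k=(1-r_k)|\gamma_k|$ and $w=\min\{w_1,w_2\}$. The smoothed outlier indicator is

$$
\tilde L_0(u)=\begin{cases}
0, & r_2\gamma_2\le u\le r_1\gamma_1,\\
1-(u-\gamma_k)^2/w_k^2, & u\text{ between } r_k\gamma_k\text{ and }\gamma_k,\quad k=1,2,\\
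1, & u\ge\gamma_1\text{ or }u\le\gamma_2.
\end{cases}\tag{1}
$$

A threshold may be infinite, in which case $\tilde L_0$ vanishes on that side of the origin, and we read $1/\infty$ as $0$. The $L_{210}$-loss, written $L$ below, is

$$
L(x)=|x|+\frac{\alpha_1}{m}x^2+\alpha_2m\,\tilde L_0(x/m).\tag{2}
$$

## 3. Forecast Combination with the $L_{210}$-loss

### 3.1. $L_{210}$-AFTER

Let $z^{i-1}$ be the information available before $y_i$ is observed. It increases with $i$ and determines the past observations and the candidate forecasts $\hat y_{1,i},\dots,\hat y_{N,i}$. Write $E_i$ for expectation given $z^{i-1}$, and put $\mu_i=E_iy_i$ and $e_i=y_i-\mu_i$. For $i\ge n_0$, the weights and the combined forecast are

$$
W_{j,i}\propto\exp\Big(-\lambda\sum_{k=n_0}^{i-1}L(y_k-\hat y_{j,k})\Big),\qquad \hat y_i^*=\sum_{j=1}^NW_{j,i}\hat y_{j,i},\tag{3}
$$

where $\sum_jW_{j,i}=1$. The conditions are those of Cheng & Yang (2015).

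**Condition 1:** For some constant $\tau>0$, $\sup_{i,j}|\hat y_{j,i}-\mu_i|<\tau$ almost surely.

**Condition 2:** For some $s_0>0$ and finite, positive, continuous functions $H_1,H_2$ on $(-s_0,s_0)$, almost surely $E_i\exp(s|e_i|)\le H_1(s)$ and $E_ie_i^2\exp(s|e_i|)\le H_2(s)$ whenever $|s|<s_0$ and $i\ge n_0$.

Choose any $s\in(0,s_0)$ and set

$$
c=\frac{\alpha_1-\alpha_2/w^2}{m},\qquad K=1+\frac{2\alpha_2}{w}+\frac{2\alpha_1(1+\tau)}{m},\qquad \lambda_0=\min\Big\{\frac{s}{2\tau K},\ \frac{cs^2}{K^2\exp(s)H_1(s)}\Big\}.
$$

**Theorem 1.** *Suppose that Conditions 1 and 2 hold and that $\alpha_2/\alpha_1<\min\{\gamma_1^2(1-r_1)^2,\gamma_2^2(1-r_2)^2\}$. Then $\lambda_0>0$, and for every $0<\lambda\le\lambda_0$ and $n\ge1$,*

$$
\frac1n\sum_{i=n_0}^{n_0+n-1}EL(y_i-\hat y_i^*)\le\min_{1\le j\le N}\Big(\frac{\log N}{\lambda n}+\frac1n\sum_{i=n_0}^{n_0+n-1}EL(y_i-\hat y_{j,i})\Big).
$$

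**Remarks:**

1. This is Theorem 1 of Cheng & Yang (2015), with the range of $\lambda$ made explicit. The constant $\lambda_0$ depends on neither $n$ nor $N$.
2. The proof uses $H_1$ at a single point and does not use $H_2$.
3. The proof also allows the minimum over $j$ to be moved inside the expectation, so the competing candidate may be chosen after the data are seen.

### 3.2. Data Driven $L_{210}$-AFTER

The second theorem of Cheng & Yang (2015) concerns density forecasts. It plays no part in Theorem 1, and we include it because its statement needs a correction.

Let $f(x|\delta)=\exp(-L(x)/\delta)/h(\delta)$, where $h(\delta)$ is the normalizing constant. Suppose that, given $z^{i-1}$, $y_i$ has density $q_i(y)=f(y-\eta_i|\delta_i)$. Candidate $j$ supplies the density $p_{j,i}(y)=f(y-\hat y_{j,i}|\hat\delta_{j,i})$. Here $\eta_i$, $\delta_i$ and $\hat\delta_{j,i}$ are determined by $z^{i-1}$. Define

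$$
W_{j,i}\propto\prod_{k=n_0}^{i-1}p_{j,k}(y_k),\qquad \hat q_i=\sum_{j=1}^NW_{j,i}p_{j,i},\tag{4}
$$

and let $D$ denote Kullback-Leibler divergence.

**Condition 3:** For some constant $A\ge1$, all $\delta_i$ and $\hat\delta_{j,i}$ lie in $[1/A,A]$ almost surely.

**Theorem 2.** *In this model, under Condition 3 and with the weights (4),*

$$
\frac1n\sum_{i=n_0}^{n_0+n-1}ED(q_i\|\hat q_i)\le\min_{1\le j\le N}\Big(\frac{\log N}{n}+\frac Cn\sum_{i=n_0}^{n_0+n-1}\big(E|L(y_i-\hat y_{j,i})-L(y_i-\eta_i)|+E|\hat\delta_{j,i}-\delta_i|\big)\Big),
$$

*where $C$ depends only on $A$ and the parameters of $L$.*

**Remark:** The weights (4) are the ones analyzed in the appendix of Cheng & Yang (2015). Their expression (7), however, has $\hat\delta_{j,k}^{1/2}$ in place of $h(\hat\delta_{j,k})$. With those weights the bound can fail, as shown at the end of the appendix.

## 4. Conclusion

Under the assumptions of Theorem 1, the gain from averaging forecasts and the remainder of the exponential series are both controlled by the squared distances from the candidates to their combination. The gain carries a factor $\lambda$ and the remainder a factor $\lambda^2$. For small $\lambda$ the gain dominates, and this gives the oracle inequality.

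## Appendix

### Proof of Theorem 1.

*The loss.* The restriction on $\alpha_2/\alpha_1$ says that $c>0$, so $\lambda_0>0$. Expression (1) can be written as

$$
\tilde L_0(u)=\max\Big\{0,\ 1-\frac{(\gamma_1-u)_+^2}{w_1^2},\ 1-\frac{(u-\gamma_2)_+^2}{w_2^2}\Big\},
$$

omitting any entry whose threshold is infinite. Each entry has a $(2/w^2)$-Lipschitz derivative, so $\tilde L_0(u)+u^2/w^2$ is a maximum of convex functions. Hence $L(x)-cx^2$ is convex. By (1), $\tilde L_0$ is also $(2/w)$-Lipschitz, so

$$
|L(x)-L(x')|\le\Big(1+\frac{2\alpha_2}{w}+\frac{\alpha_1}{m}|x+x'|\Big)|x-x'|.\tag{5}
$$

*One period.* Fix $i$ and put

$$
d_j=\hat y_{j,i}-\hat y_i^*,\qquad \Delta_{j,i}=L(y_i-\hat y_i^*)-L(y_i-\hat y_{j,i}).
$$

Under the weights $W_{j,i}$, the points $y_i-\hat y_{j,i}$ have mean $y_i-\hat y_i^*$ and variance $\sum_jW_{j,i}d_j^2$. Jensen's inequality for $L(x)-cx^2$ therefore reads

$$
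\sum_jW_{j,i}\big(\Delta_{j,i}+cd_j^2\big)\le0.\tag{6}
$$

By Condition 1, $|d_j|\le2\tau$, and the errors of all forecasts, including $\hat y_i^*$, are at most $|e_i|+\tau$ in absolute value. In particular, all losses are integrable by Condition 2. From (5),

$$
|\lambda\Delta_{j,i}|\le\theta_jZ,\qquad\text{where }\ \theta_j=\lambda K|d_j|/s,\quad Z=s(1+|e_i|).
$$

The two bounds defining $\lambda_0$ give $\theta_j\le1$ and $\theta_j^2E_i\exp(Z)\le\lambda cd_j^2$. By the first,

$$
\exp(\lambda\Delta_{j,i})\le1+\lambda\Delta_{j,i}+\sum_{k\ge2}\frac{\theta_j^kZ^k}{k!}\le1+\lambda\Delta_{j,i}+\theta_j^2\exp(Z).
$$

Since $\theta_j$, $d_j$ and $W_{j,i}$ are determined by $z^{i-1}$, the second bound and (6) yield

$$
\sum_jW_{j,i}E_i\exp(\lambda\Delta_{j,i})\le1+\lambda E_i\sum_jW_{j,i}\big(\Delta_{j,i}+cd_j^2\big)\le1.\tag{7}
$$

*All periods.* Let $R_{j,t}=\sum_{i=n_0}^t\Delta_{j,i}$ and $S_t=\sum_j\exp(\lambda R_{j,t})$, so that $S_{n_0-1}=N$. The loss of the combined forecast does not depend on $j$, so (3) gives $W_{j,i}=\exp(\lambda R_{j,i-1})/S_{i-1}$. Thus (7) says that $E_iS_i\le S_{i-1}$. By Jensen's inequality,

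$$
\exp\big(\lambda E\max_jR_{j,t}\big)\le ES_t\le N.
$$

Set $t=n_0+n-1$, take logarithms and divide by $\lambda n$. ∎

### Proof of Theorem 2.

We use the standard mixture argument (e.g., Yang, 2000). For each $j$, the weights (4) give the telescoping product

$$
\prod_i\hat q_i(y_i)=\frac1N\sum_{j'}\prod_ip_{j',i}(y_i)\ge\frac1N\prod_ip_{j,i}(y_i).
$$

Divide by $\prod_iq_i(y_i)$ and take logarithms and expectations to get

$$
\sum_iED(q_i\|\hat q_i)\le\log N+\sum_iED(q_i\|p_{j,i}).
$$

Let $\ell(v)=\int L(x)f(x|v)\,dx$. By dominated convergence, $\ell$ is continuous and $(\log h)'(v)=\ell(v)/v^2$. Since $E_iL(y_i-\eta_i)=\ell(\delta_i)$,

$$
D(q_i\|p_{j,i})=\frac{E_i[L(y_i-\hat y_{j,i})-L(y_i-\eta_i)]}{\hat\delta_{j,i}}+\int_{\delta_i}^{\hat\delta_{j,i}}\frac{\ell(v)-\ell(\delta_i)}{v^2}\,dv.
$$

Let $B$ be the maximum of the nonnegative function $\ell$ on $[1/A,A]$. The integrand is at most $A^2B$ in absolute value, so the theorem holds with $C=\max\{A,A^2B\}$. ∎

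### Counterexample for the square-root weights.

Take $\alpha_2=0$ and let the $y_i$ be *iid* with density $f(\cdot|1)$. Put $b=2EL(y_i)$. Integration by parts gives $1=E[y_iL'(y_i)]=b-E|y_i|$, so $b>1$. Let two candidates both forecast $0$, with scales $\hat\delta_{1,i}=1$ and $\hat\delta_{2,i}=b$. Condition 3 holds with $A=b$, and the right side in Theorem 2 equals $(\log2)/n$.

With the square-root weights, $\log(W_{2,i}/W_{1,i})$ is a random walk with increments $(1-1/b)L(y_k)-\frac12\log b$. Their mean is $(b-1-\log b)/2>0$, so $W_{2,i}\to1$ almost surely. Pinsker's inequality, $D(q\|p)\ge\frac12\|q-p\|_1^2$, gives

$$
ED(q_i\|\hat q_i)\ge\tfrac12E(W_{2,i}^2)\,\|f(\cdot|1)-f(\cdot|b)\|_1^2,
$$

and this lower bound tends to a positive constant. The inequality therefore fails for all large $n$.
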